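# Self-Induced Drift: A Sharp Threshold for Low-Rank Descent with a Streaming $k$-PCA Projector

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ori optimizer projects gradients onto a rank-$k$ basis, which it maintains by Oja's rule from a noisy warm start $\rho Q+(1-\rho)R$. Its analysis treats subspace drift as an external input. During training, however, the optimizer causes the drift, and it erases exactly the part of the gradient that the tracker can see. We analyze this closed loop and show that it has an epidemic threshold. Above the threshold, on any smooth loss, the warm start removes large gradient directions in a number of rounds polylogarithmic in the dimension $d$. Below it, on any strongly convex loss, progress takes $\Omega(d/k)$ rounds. Without the noise ($\rho=1$), the method reaches no nondegenerate minimizer from almost every initialization, even with exact gradients. For isotropic least squares in high dimension, we locate the threshold exactly and obtain the learning curve below it in closed form. The formula determines when a warm start beats a cold one.

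## 1 Introduction

Gradient-subspace optimizers save memory by updating a $d\times n$ weight matrix only along $k$ directions at a time. GaLore [1] picks these directions by a periodic SVD. Online Subspace Descent (OSD) [2] and Ori [3] track them by online PCA. Ori mixes its previous basis with Gaussian noise and then applies a few steps of Oja's rule [4]. In its ablation, the mixing coefficient $\rho=0.99$ outperforms both a cold restart ($\rho=0$) and a pure carry-over ($\rho=1$).

Luo et al. [3] measure drift along a run of full-rank Adam, and they study regret against a drifting comparator. In neither setting does the projector influence the data. Inside the optimizer it does. Oja's rule turns the basis $Q$ toward the gradient $G$ at a speed proportional to $Q^\top G$, while descent in the span of $Q$ drives $Q^\top G$ to zero. This leads to our question:

<p align="center"><i>Can a streaming PCA rule track a gradient that is erased wherever it looks?</i></p>

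The answer depends on a **reproduction number**

$$\mathcal R=\omega\,g\,c .$$

Here $\omega$ is the fraction of the basis that survives the noise, $g$ is the amplification from the Oja steps, and $c$ is the contraction from the descent steps. Our contributions are the following.

- **Fast progress for $\mathcal R>1$.** On smooth, possibly nonconvex losses, a warm start with small noise spends only polylogarithmically many rounds above the threshold (Theorem 2).
- **A speed limit for $\mathcal R<1$.** On strongly convex losses, the average round removes only an $O((1-\omega)k/d)$ fraction of the loss. Normalizing the gradient does not remove this limit (Theorem 3).
- **Noise is necessary.** With $\rho=1$, the iterates almost never reach a nondegenerate minimizer (Theorem 4). A conserved determinant gives an obstruction that also covers Adam (Proposition 5).
- **An exact solution.** For isotropic least squares the threshold is exactly $\mathcal R=1$, and the speed limit is attained with its constant (Theorem 6).

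## 2 Background and Related Work

**The Optimizer: Convergence of Projected Methods.** He et al. [5] prove that GaLore converges with exact gradients and can fail under suitably chosen gradient noise. Xie et al. [6] give a noisy counterexample for the warm-started power iteration in PowerSGD. Random projections restore convergence [5, 7], and Ghosh et al. [8] study random subspaces with persistent memory.

The closest result to ours is the continuous-time theorem of Liang et al. [2]. It gives convergence if the set $\{Q:Q^\top G=0\}$ is not invariant under the projector dynamics for a frozen $G\neq0$. They regard this condition as mild for online PCA. Under Oja's rule the set is invariant but repelling, so it appears harmless. We show that closing the loop can make it attracting. Unlike the failures in [5, 6], this one needs neither gradient noise nor a specially built loss.

**The Tracker: Oja's Rule on External Data.** Oja's rule has gap-free guarantees on i.i.d. streams [9] and a precisely located phase transition in the spiked model [10]. On oblivious adversarial streams, a fixed step size can incur linear regret [11], while a random one is nearly optimal [12]. All of these streams are independent of the iterates. Thomas [13] argues empirically that much apparent subspace drift is estimator noise, which is absent from our model.

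**Borrowed Tools.** The proof of Theorem 2 adapts the coupling that Jin et al. [14] use to escape saddle points. The last step of Theorem 4 follows Lee et al. [15], whose argument shows that gradient descent avoids strict saddles. Here the points avoided are the minimizers. The erasure effect is analogous to loss of excitation in adaptive control [16].

## 3 Ori in Closed Loop

Throughout, $1\le k<d$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $P=QQ^\top$.

### 3.1 The Phenomenon of Gradient Erasure

Take $f(W)=\frac12\|W-W^\star\|^2$, no noise, and continuous time:

$$\dot W=-\gamma PG,\qquad \dot Q=\eta(I-P)GG^\top Q .$$

Split $G^\top G$ into a captured part $J=G^\top PG$ and a missed part $K=G^\top(I-P)G$. Differentiating gives

$$\dot K=-\eta(KJ+JK),\qquad \dot J=\eta(KJ+JK)-2\gamma J .$$

For $n=1$ this is the Kermack–McKendrick epidemic model [17]. Missed gradient is susceptible, captured gradient is infectious, and descent is recovery. If $0<\eta K<\gamma$, then $J$ dies out exponentially and $K$ keeps a positive limit. The optimizer stops at a nonzero gradient.

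### 3.2 One Round of Ori

We study Ori with exact gradients, plain Oja steps, and gradient descent as the inner optimizer. Let $\operatorname{orth}(X)=X(X^\top X)^{-1/2}$. Using QR instead gives the same law for $(W_s,P_s)$.

> **Algorithm 1 (round $s$).** The state is $(W_s,Q_s)$, and $G_s=\nabla f(W_s)$.
> 1. Set $X_s=\rho Q_s+(1-\rho)R_s$, where $R_s\in\mathbb R^{d\times k}$ is standard Gaussian.
> 2. Set $Q_{s+1}=\operatorname{orth}\big((I+\eta G_sG_s^\top)^NX_s\big)$.
> 3. Obtain $W_{s+1}$ from $W_s$ by $T$ steps $W\leftarrow W-\gamma P_{s+1}\nabla f(W)$.

We assume that $f$ is bounded below, that its Hessian has operator norm at most $L$ and is $M$-Lipschitz, and that $0<\gamma<1/L$. Define

$$\Delta_s=f(W_s)-\inf f,\qquad Y_s=Q_s^\top G_s,\qquad \hat Y_s=Q_{s+1}^\top G_s,$$

$$g(x)=(1+\eta x)^{2N},\qquad c_\nu=(1-\gamma\nu)^{2T},\qquad \omega_0=\frac{\rho^2}{\rho^2+(1-\rho)^2d}.$$

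Let $\tilde P_s$ project onto the range of $X_s$, and let $\mathcal F_s$ be the history before $R_s$ is drawn. Each line of the algorithm contributes one factor of $\mathcal R$.

**Lemma 1 (One round).**

(i) *There is $\omega=\omega(\rho,d,k)\in[0,1]$ with $\mathbb E[\tilde P_s\mid\mathcal F_s]=\omega P_s+(1-\omega)\frac kdI$. It vanishes for $\rho=0$, equals $1$ exactly when $\rho=1$, and satisfies $1-\omega\le\frac d{d-k}(1-\omega_0)$.*

(ii) $\|\tilde P_sG_s\|^2\le\|\hat Y_s\|^2\le g(\|G_s\|_2^2)\,\|\tilde P_sG_s\|^2$.

(iii) *We have $\Delta_s-\Delta_{s+1}\ge\frac{1-c_L}{2L}\|\hat Y_s\|^2$, and the iterates of the round lie within $2^T\gamma\|\hat Y_s\|$ of $W_s$. If $\nabla^2f\succeq\mu I\succ0$ on their convex hull, then*

$$\|Y_{s+1}\|^2\le c_\mu\|\hat Y_s\|^2,\qquad \Delta_s-\Delta_{s+1}\le\frac{1-c_\mu}{2\mu}\|\hat Y_s\|^2 .$$

In particular the loss never increases, so $\|G_s\|^2\le2L\Delta_0$. All proofs are in Appendix A.

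## 4 Threshold Analysis for General Losses

When the tracker amplifies faster than descent erases, a very small amount of noise is enough.

**Theorem 2 (Above the threshold).** *Fix $\theta>0$ with $g(\theta)c_L>1$. There is a constant $C$, depending only on $(\eta,\gamma,N,T,L,M,\Delta_0,\theta)$, with the following property. If $\sigma=(1-\rho)/\rho\in(0,\frac13)$ and $\sigma\log^2(1/\sigma)\le1/(C\sqrt{dk})$, then for every $Q_0$,*

$$\mathbb E\,\#\{s\ge0:\|G_s\|_2^2\ge\theta\}\le C\log^4(1/\sigma).$$

The count is over the entire infinite run. For $1-\rho=d^{-2}$ it is $O(\log^4d)$, even at rank one.

**Theorem 3 (Below the threshold).** *Let $\nabla^2f\succeq\mu I\succ0$, and allow any $\mathcal F_s$-measurable Oja step $\eta_s\ge0$. Suppose that $(1+\eta_s\|G_s\|_2^2)^{2N}\le\bar g$ always, and that $\omega\bar gc_\mu<1$. Then*

$$\Delta_0-\mathbb E\Delta_t\le\frac{\bar g\,(1-c_\mu)}{2\mu\,(1-\omega\bar gc_\mu)}\Big(\omega\,\mathbb E\|Y_0\|^2+(1-\omega)\frac kd\sum_{s<t}\mathbb E\|G_s\|^2\Big).\tag{1}$$

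*In the other direction, with no condition on $\bar g$,*

$$\mathbb E\Delta_t\le\Big(1-(1-\omega)(1-c_L)\frac{\mu k}{Ld}\Big)^t\Delta_0.\tag{2}$$

For a fixed step one may take $\bar g=g(2L\Delta_0)$. For the normalized step $\eta_s=\beta/\|G_s\|^2$ one may take $\bar g=(1+\beta)^{2N}$, so the obstruction persists when the effective step does not vanish.

If $Q_0$ is uniform, then $\mathbb E\|Y_0\|^2=\frac kd\|G_0\|^2$, and (1) bounds the expected fraction of loss removed by $O\big(\frac kd(1+(1-\omega)t)\big)$. A cold restart has $\omega=0$, so it is always below the threshold. For example, take least squares with $n=1$ and $\|G_0\|^2=2\theta$, where $\theta$ is as in Theorem 2. The warm start halves the loss in $O(\log^4d)$ expected rounds, while the cold restart needs $\Omega(d/k)$.

By (2), every $\rho<1$ converges on strongly convex losses. The endpoint $\rho=1$ does not.

**Theorem 4 (Without noise, minimizers are avoided).** *Let $\rho=1$ and fix any $\eta,N,T$. The initial pairs $(W_0,P_0)$ from which $W_s$ converges to a point with $\nabla f=0$ and $\nabla^2f\succ0$ form a set of measure zero. In particular, for every strongly convex $f$, we have $\inf_s\Delta_s>0$ from almost every initialization.*

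On noiseless linear regression, a related obstruction holds for any inner optimizer.

**Proposition 5 (Any inner optimizer).** *Let $\rho=1$, $E_t=W_t-W^\star$, and $G_t=E_t\Sigma_t$, where the $\Sigma_t$ are arbitrary minibatch covariances with $\|\Sigma_t\|_2\le L$. At step $t$, allow up to $N$ updates*

$$Q\leftarrow\operatorname{orth}(Q+\eta'G'G'^\top QD),$$

*where $0\le\eta'\le\eta$, $G'$ is a subset of the columns of $G_t$, and $D$ is a diagonal $0/1$ matrix. Then add to $W_t$ any matrix with columns in the range of $Q$. If $[Q_0,E_0]$ has full column rank, then $\sum_t\|E_t\|^2=\infty$.*

The rank condition is generic when $d\ge n+k$. In that case linear convergence is impossible, even with Adam, column sampling, and staged column updates of the Oja++ type.

## 5 Exact Learning Curves

We now solve the model for $f(W)=\frac12\|W-W^\star\|^2$, where $c=(1-\gamma)^{2T}$.

**Setting.** Fix $\eta>0$ and $\gamma,N,T$. Let $d\to\infty$ with $k\le d^{1-\varepsilon_0}$ for some $\varepsilon_0>0$, with $n$ arbitrary, $\Delta_0$ bounded, and $Q_0$ uniform. Choose $\rho$ so that $\omega_0\in[0,1)$ is fixed. Then $\omega=\omega_0+o(1)$, and we write $\omega$ for $\omega_0$ in this section.

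Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues of $H_s=G_s^\top G_s$. Define $\lambda_c$ by $\omega c\,g(\lambda_c)=1$, with $\lambda_c=\infty$ if $\omega=0$. Finally, set

$$\mathcal E(x)=x\exp\left(\int_0^x\frac{1/g(u)-1}{(1-\omega c)\,u}\,du\right),\qquad a=\frac{(1-\omega)(1-c)}{1-\omega c}.$$

The function $\mathcal E$ is smooth and is strictly increasing below $\lambda_c$.

**Theorem 6 (Two phases).** *Let $s_0=\lceil\log^{3/2}d\rceil$. The following hold with errors $o(1)$ that tend to zero in probability.*

(a) *We have $\lambda_1(s_0)\le\lambda_c+o(1)$. Moreover, $\|(H_{s_0}-zI)v\|=o(1)$ uniformly over unit eigenvectors $v$ of $H_0$ with eigenvalue $z\le\lambda_c$.*

(b) *Uniformly in $i$ and in $s\ge s_0$,*

$$\mathcal E(\lambda_i(s))=e^{-aks/d}\,\mathcal E(\lambda_i(s_0))+o(1).$$

The first phase is a spectral filter. It pushes every supercritical eigenvalue to the threshold or below, and it leaves the other modes untouched. In the second phase, in time $\tau=ks/d$, the limiting curve of each eigenvalue solves

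$$-\frac{d\log\lambda}{d\tau}=\underbrace{(1-c)\,g(\lambda)}_{\text{cold restart}}\cdot\underbrace{\frac{1-\omega}{1-\omega c\,g(\lambda)}}_{\text{value of the warm start}}.\tag{3}$$

Taking $n=1$, $\bar g=g(\lambda_1(0))$ and small $\tau$ shows that the constant in (1) cannot be improved.

**The Role of $\rho$.** For $0<\omega<1$, the last factor in (3) exceeds one exactly when $c\,g(\lambda)>1$, and it diverges at $\mathcal R=1$. As $\lambda\to0$ it tends to $(1-\omega)/(1-\omega c)<1$. A warm start therefore helps on large gradients and hurts on small ones. Holding $\omega$ fixed across widths requires $1-\rho\asymp d^{-1/2}$. Ori's choice $\rho=0.99$ at $d=2048$ gives $\omega_0\approx0.83$.

**The Role of $T$.** The threshold is $\lambda_c=\big(\omega^{-1/(2N)}(1-\gamma)^{-T/N}-1\big)/\eta$, which grows exponentially in $T/N$. Solving each subspace problem more thoroughly hides larger gradients from the tracker.

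## 6 Conclusion

Inside an optimizer, a streaming PCA rule competes with the descent that it steers. When tracking is stronger, the warm start replaces a polynomial dependence on dimension by a polylogarithmic one. When descent is stronger, sustained progress comes only from injected noise, amplified by the factor $1/(1-\mathcal R)$. This gives a mechanism by which an intermediate $\rho$ can outperform both endpoints. Appendix B describes what the results do not cover.

## A Proofs

### A.1 Proof of Lemma 1

We drop the index $s$ where possible.

**(i)** The matrix $\mathbb E\tilde P$ has trace $k$ and commutes with every orthogonal matrix that commutes with $P$. This forces the stated form, with $\omega=0$ when $\rho=0$. Next,

$$(1-\omega)\frac{k(d-k)}d=\mathbb E\|(I-\tilde P)Q\|^2\le\min_\alpha\mathbb E\|Q-\alpha X\|^2=k(1-\omega_0).$$

The expectation $\mathbb E\|(I-\tilde P)Q\|^2$ vanishes exactly when $\rho=1$.

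It remains to show $\omega\ge0$ for $\rho<1$. Put $b=\rho/(1-\rho)$, and write a standard Gaussian matrix in polar form as $Q'A$. Here $Q'$ is uniform and independent of $A\succeq0$. The Gaussian shift formula gives

$$\omega\,\frac{k(d-k)}d=\mathbb E\big\langle P-\tfrac kdI,\tilde P-\tfrac kdI\big\rangle=e^{-b^2k/2}\,\mathbb E\Big[\big\langle P-\tfrac kdI,P'-\tfrac kdI\big\rangle\,e^{b\langle QA^{1/2},\,Q'A^{1/2}\rangle}\Big].$$

This does not depend on $Q$, so we may take $Q$ uniform and independent as well. Given $A$, the integrand is a product of positive semidefinite kernels in $(Q,Q')$. Its mean over an i.i.d. pair is therefore nonnegative.

**(ii)** Let $\tilde Q=\operatorname{orth}(X)$ and $S=\tilde Q^\top g(GG^\top)\tilde Q\succeq I$. Then $\|\hat Y\|=\|S^{-1/2}\tilde Q^\top G\,g(G^\top G)^{1/2}\|$, which gives the upper bound.

For the lower bound, let $B=N\log(I+\eta GG^\top)$, and let $P(t)$ project onto the range of $e^{tB}X$. Then $\dot P=(I-P)BP+PB(I-P)$. Work in an eigenbasis of $GG^\top$, with eigenvalues $x_i$ and corresponding eigenvalues $b_i$ of $B$. Using $P_{ii}=\sum_jP_{ij}^2$,

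$$\frac d{dt}\operatorname{Tr}\big(P(t)GG^\top\big)=\sum_{i,j}P_{ij}(t)^2(b_i-b_j)(x_i-x_j)\ge0 .$$

Compare $t=0$ with $t=1$.

**(iii)** Line 3 is gradient descent on $Z\mapsto f(W_s+Q_{s+1}Z)$. Its gradients run from $y_0=\hat Y_s$ to $y_T=Y_{s+1}$. They satisfy $y_{j+1}=(I-\gamma\mathcal H_j)y_j$, where $\mathcal H_j$ is an averaged Hessian of this restricted function.

Hence $(1-\gamma L)\|y_j\|\le\|y_{j+1}\|\le2\|y_j\|$, and step $j$ lowers the loss by at least $\gamma(1-\gamma L/2)\|y_j\|^2$. Under strong convexity, $\|y_{j+1}\|\le(1-\gamma\mu)\|y_j\|$, and the step lowers the loss by at most $\gamma(1-\gamma\mu/2)\|y_j\|^2$. Sum over $j$, using

$$\gamma\Big(1-\frac{\gamma\nu}2\Big)\sum_{j<T}(1-\gamma\nu)^{2j}=\frac{1-c_\nu}{2\nu}.\qquad\square$$

### A.2 Proof of Theorem 2

Constants depend only on the parameters listed in the theorem. Write $x_s=(W_s,Q_s)$, and let $F(W,X)$ be the output of lines 2 and 3. Since $\operatorname{orth}$ is scale invariant,

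$$x_{s+1}=F\big(x_s+(0,\sigma R_s)\big).$$

Let $F_E$ be the same map with $\nabla f$ replaced by $\nabla f-E$, where $\|E\|\le1$.

Within distance $\frac12$ of any reachable state, $F_E$ is a composition of a bounded number of maps of three kinds:

- the gradient $\nabla f$;
- sums and products of matrices of bounded spectral norm;
- the map $S\mapsto S^{-1/2}$ on $\{\frac14I\preceq S\preceq CI\}$.

Each has a bounded, Lipschitz derivative in Frobenius norm, with dimension-free constants. For the third kind this follows from Cauchy's integral formula. Thus $DF_E(x)$ is bounded and is $C$-Lipschitz in $(x,E)$.

Set $\ell=\lceil C_0\log(1/\sigma)\rceil$ and $\epsilon=1/(C_1\ell)$, with $C_0,C_1$ large. We prove that from any reachable state, relabeled as time $0$,

$$\|G_0\|_2^2\ge\theta\quad\Longrightarrow\quad\Pr\Big[\sum_{j<\ell}\|\hat Y_j\|\ge\epsilon/C\Big]\ge\frac12.\tag{4}$$

**Small projected gradients imply a short path.** By Markov's inequality, with probability at least $0.9$,

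$$\sigma\sum_{j<\ell}\|R_j\|\le10\,\ell\sigma\sqrt{dk}.$$

The hypothesis on $\sigma$ makes the right side an arbitrarily small multiple of $\epsilon$. Work on this event, and rescale $X_j$ to $Q_j+\sigma R_j$. Lemma 1(ii) gives $\|X_j^\top G_j\|\le2\|\hat Y_j\|$. With $p(x)=((1+\eta x)^N-1)/x$,

$$(I+\eta GG^\top)^NX=X+G\,p(G^\top G)\,G^\top X.\tag{5}$$

The map $\operatorname{orth}$ returns the nearest matrix with orthonormal columns. Together with Lemma 1(iii), this yields

$$\|x_{j+1}-x_j\|+\|Y_j\|\le C\big(\|\hat Y_j\|+\sigma\|R_j\|\big).$$

Call a run *stuck* if all $x_j$ with $j\le\ell$, and all $x_j+(0,\sigma R_j)$ with $j<\ell$, lie within $\epsilon$ of $x_0$. On our event, if the sum in (4) is below $\epsilon/C$, then $\|Y_0\|\le\epsilon$ and the run is stuck. So it suffices to assume $\|Y_0\|\le\epsilon$ and prove $\Pr[\text{stuck}]\le0.4$.

**Linearization.** Put $Q=Q_0$, $E=P_0G_0$, $B=G_0-E$, and $\mathcal H=\nabla^2f(W_0)$. Since $Q^\top B=0$, the state $x_0$ is fixed by $F_E$. The operator $A=DF_E(x_0)$ is within $C\epsilon$ of $DF$ on the $\epsilon$-ball around $x_0$.

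For a perturbation $\xi=(U,V)$, let $\Lambda\xi=V^\top B+Q^\top\mathcal HU$ be the linearized projected gradient. By (5), the linearization of line 2 is

$$V\mapsto V-Q\operatorname{sym}(Q^\top V)+B\,p(B^\top B)(\Lambda\xi)^\top .$$

It changes $z=\Lambda\xi$ into $\Gamma z:=z(I+\eta B^\top B)^N$. Each linearized descent step sends $U$ to $U-\gamma Qz$, where $z$ is the current value of $\Lambda$. It therefore sends $z$ to $z-\gamma Q^\top\mathcal H(Qz)$. Let $\mathcal D$ be the $T$-th power of this last map. Then $\mathcal D$ is symmetric, $\mathcal D\succeq\sqrt{c_L}\,I$, and with $\mathcal M=\mathcal D\Gamma$,

$$\Lambda A=\mathcal M\Lambda,\qquad\|A\xi\|\le\|\xi\|+C\|\Lambda\xi\|.\tag{6}$$

The operator $\mathcal M$ is self-adjoint for the norm $|z|^2=\langle z,\Gamma z\rangle$, which is within a constant factor of $\|z\|$. Put $r(z)=|\mathcal Mz|/|z|$. Cauchy–Schwarz gives $r(\mathcal Mz)\ge r(z)$.

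Let $u,v$ be top singular vectors of $B$, and let $V_*=ue_1^\top$. Then $z_*=\Lambda(0,V_*)=\|B\|_2\,e_1v^\top$ is an eigenvector of $\Gamma$. Since $\|B\|_2\ge\sqrt\theta-\epsilon$, there is a constant $\delta>0$ with

$$r(z_*)\ge\frac{\langle\Gamma z_*,\mathcal D\Gamma z_*\rangle}{\langle z_*,\Gamma z_*\rangle}\ge\sqrt{c_L\,g(\|B\|_2^2)}\ge1+2\delta .$$

**Coupling.** Suppose that two stuck runs use the same noise, except that $R_0'-R_0=hV_*$ with $|h|\ge1$. Put $\xi_0=(0,\sigma hV_*)$, $\xi_j=x_j'-x_j$ for $j\ge1$, and $z_j=\Lambda\xi_j$. Then $\xi_{j+1}=A\xi_j+O(\epsilon\|\xi_j\|)$. We show inductively that

$$\|\xi_j\|\le C_2|z_j|,\qquad r(z_j)\ge1+2\delta-jC_3\epsilon .$$

Choose $C_2$, then $C_3$, then $C_1$ large, so that in particular $\ell C_3\epsilon\le\delta/2$. Both bounds hold at $j=0$.

If they hold at $j$, then $z_{j+1}=\mathcal Mz_j+O(C_2\epsilon|z_j|)$. Hence $|z_{j+1}|\ge(1+\delta)|z_j|$, and $r(z_{j+1})\ge r(\mathcal Mz_j)-C_3\epsilon\ge r(z_j)-C_3\epsilon$. By (6),

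$$\|\xi_{j+1}\|\le\big((1+C\epsilon)C_2+C\big)|z_j|\le C_2(1+\delta)|z_j|\le C_2|z_{j+1}|.$$

This closes the induction and gives $|z_\ell|\ge(1+\delta)^\ell\sigma\sqrt\theta/2$. For large $C_0$, that contradicts $\|\xi_\ell\|\le2\epsilon$.

So, with all other noise coordinates fixed, the stuck values of $\langle R_0,V_*\rangle$ lie in an interval of length $1$. Such an interval has Gaussian measure at most $(2\pi)^{-1/2}<0.4$. This proves (4).

**Conclusion.** By (4), Cauchy–Schwarz, and Lemma 1(iii),

$$\mathbb E[\Delta_s-\Delta_{s+\ell}]\ge\frac{\Pr[\|G_s\|_2^2\ge\theta]}{C\ell^3}.$$

The left side sums over $s$ to at most $\ell\Delta_0$. $\square$

### A.3 Proof of Theorem 3

Lemma 1 applies in each round with $\eta=\eta_s$. Put $y_s=\mathbb E\|\hat Y_s\|^2$. Parts (i) and (ii) give

$$(1-\omega)\frac kd\,\mathbb E\|G_s\|^2\le y_s\le\bar g\Big(\omega\,\mathbb E\|Y_s\|^2+(1-\omega)\frac kd\,\mathbb E\|G_s\|^2\Big).$$

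Part (iii) gives $\mathbb E\|Y_s\|^2\le c_\mu y_{s-1}$ for $s\ge1$. Summing the upper bound,

$$(1-\omega\bar gc_\mu)\sum_{s<t}y_s\le\bar g\Big(\omega\,\mathbb E\|Y_0\|^2+(1-\omega)\frac kd\sum_{s<t}\mathbb E\|G_s\|^2\Big).$$

Now (1) follows from $\Delta_0-\mathbb E\Delta_t\le\frac{1-c_\mu}{2\mu}\sum_{s<t}y_s$. For (2), combine the lower bound on $y_s$ with the first inequality of Lemma 1(iii) and $\|G_s\|^2\ge2\mu\Delta_s$. $\square$

### A.4 Proof of Theorem 4

Nondegenerate minimizers are isolated, hence countable, so it suffices to treat one. Place it at $0$, with Hessian $\mathcal H\succeq2\mu I$. For small $\epsilon$, let $\mathcal S$ be the Borel set of initial pairs with $\|W_s\|\le\epsilon$ for all $s$ and $W_s\to0$. Constants here may depend on the dimensions, but not on $\epsilon$.

**Exponential convergence.** On $\mathcal S$, Lemma 1 gives $\|Y_{s+1}\|^2\le c_\mu\,g(L^2\epsilon^2)\|Y_s\|^2\le\vartheta^2\|Y_s\|^2$ for a constant $\vartheta<1$. Summing the remaining steps gives $\|W_s\|\le C\epsilon\vartheta^s$. Since $\|P_{s+1}-P_s\|\le C\|W_s\|^2$, the projectors converge, with $\|P_s-P_\infty\|\le C\epsilon\vartheta^s$.

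**Two convergent runs.** Write one round as $(W,P)\mapsto(\Phi,\Theta)$. This map has a locally Lipschitz derivative. At $W=0$, for every $P$, we have $\Phi=0$ and $\partial_W\Phi=(I-\gamma P\mathcal H)^T$, while $\Theta-P$ vanishes together with its derivatives.

Take two runs in $\mathcal S$ with the same $P_0$. Put $u_s=W_s'-W_s$ and $p_s=\|P_s'-P_s\|$. The preceding facts give

$$u_{s+1}=(I-\gamma P_\infty\mathcal H)^Tu_s+O\big(\epsilon\vartheta^s(\|u_s\|+p_s)\big),\qquad p_{s+1}\le p_s+C\epsilon\vartheta^s(\|u_s\|+p_s).$$

The map $I-\gamma P_\infty\mathcal H$ is nonexpansive in the norm $\langle u,\mathcal Hu\rangle^{1/2}$. Since $\sum_s\vartheta^s<\infty$ and $p_0=0$, we get $\|u_s\|+p_s\le C\|u_0\|$.

The same map preserves $(I-P_\infty)u$, and $u_s\to0$. Summing the errors gives $\|(I-P_\infty)u_0\|\le C\epsilon\|u_0\|$, and hence

$$\|(I-P_0)u_0\|\le C\epsilon\|u_0\| .$$

For small $\epsilon$, the condition $P_0u_0=0$ therefore forces $u_0=0$. So, for fixed $P_0$, the set $\mathcal S$ meets each affine space $\{W:P_0W=\text{const}\}$ at most once. These spaces have dimension $(d-k)n\ge1$, and Fubini's theorem shows that $\mathcal S$ is null.

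**Pulling back.** Line 2 acts on subspaces by an invertible matrix that is $C^1$ in $W$. Each descent step is the identity minus a contraction in $W$, because $\gamma L<1$. Both are $C^1$ diffeomorphisms of the $(W,P)$ space. Every run converging to $0$ eventually enters $\mathcal S$. The basin of $0$ thus lies in countably many diffeomorphic preimages of a null set. $\square$

### A.5 Proof of Proposition 5

Let

$$v=\det\big([Q,E]^\top[Q,E]\big)=\det\big(E^\top(I-P)E\big)\le\|E\|^{2n}.$$

Initially $v>0$. A weight update adds combinations of the columns of $Q$ to those of $E$, so it preserves $v$. Before normalization, an Oja update replaces $Q$ by a matrix $X=Q+EA$, which also preserves the Gram determinant. Normalization then divides $v$ by

$$\det(X^\top X)\le e^{\|X\|^2-k}\le\exp\big(2\eta\|G_t\|^2+\eta^2\|G_t\|^4\big).$$

Recall that $\|G_t\|\le L\|E_t\|$. If $\sum_t\|E_t\|^2$ were finite, $v$ would stay bounded away from zero while $E_t\to0$. This contradicts $v\le\|E_t\|^{2n}$. $\square$

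### A.6 Proof of Theorem 6

**An exact recursion.** Rescale $X_s$ to $\sqrt\omega\,Q_s+\sqrt{(1-\omega)/d}\,R_s$, and put

$$Z_s=X_s^\top G_s=\sqrt\omega\,Y_s+\Xi_s .$$

Given $\mathcal F_s$, the $k$ rows of $\Xi_s$ are independent $\mathcal N(0,(1-\omega)H_s/d)$. Let $q(x)=(g(x)-1)/x$ and $S_s=X_s^\top X_s+Z_s\,q(H_s)Z_s^\top$. Then

$$\hat Y_s=S_s^{-1/2}Z_s\,g(H_s)^{1/2},\qquad Y_{s+1}=\sqrt c\,\hat Y_s,\qquad H_{s+1}=H_s-(1-c)\hat Y_s^\top\hat Y_s.\tag{7}$$

Thus every eigenvalue is nonincreasing, and

$$\sum_s\|\hat Y_s\|^2\le\frac{2\Delta_0}{1-c}.\tag{8}$$

Let $\epsilon_d=C\sqrt{k\log d/d}$. By Gaussian concentration and a union bound, with probability $1-o(1)$,

$$\|X_s^\top X_s-I\|_2\le\epsilon_d\quad\text{and}\quad\|\Xi_s\|\le\epsilon_d\qquad\text{for all }s\le d^2.\tag{9}$$

Likewise $\|Q_s^\top X_s-\sqrt{\omega_0}\,I\|_2=o(1)$, so the constant of Lemma 1(i) is indeed $\omega_0+o(1)$. Markov's inequality gives $\|Y_0\|\le\epsilon_d$ with probability $1-o(1)$. Pathwise estimates below are made on these events, where

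$$\|S_s^{-1/2}\|_2\le1+\epsilon_d,\qquad\|Z_s\|\le C\|\hat Y_s\|,\qquad\|S_s-I\|_2\le\epsilon_d+C\|\hat Y_s\|^2.\tag{10}$$

**Step 1: subcritical modes wait.** Let $H_0v=zv$, with $\|v\|=1$ and $\omega cg(z)\le1$. Since $g^{1/2}$ is a polynomial, (7) and (10) give

$$\|Y_{s+1}v\|\le(1+\epsilon_d)\|Y_sv\|+C\epsilon_d+C\|\hat Y_s\|\,\|(H_s-zI)v\|,$$

$$\|(H_{s+1}-zI)v\|\le\|(H_s-zI)v\|+C\|\hat Y_s\|\,\|Y_{s+1}v\|.$$

So $b_s=\|Y_sv\|+\|(H_s-zI)v\|$ satisfies $b_0\le\epsilon_d$ and $b_{s+1}\le(1+\epsilon_d+C\|\hat Y_s\|)b_s+C\epsilon_d$. By (8) and Cauchy–Schwarz,

$$b_{s_0}\le Cs_0\,\epsilon_d\exp\big(s_0\epsilon_d+C\sqrt{s_0}\big)=o(1).$$

This is the second claim of (a).

**Step 2: supercritical modes fall.** Assume $\omega>0$ and fix $\delta>0$. Constants in this step may depend on $\delta$. Condition on a state at a round $s\le s_0$ with $\lambda_1(s)\ge\lambda_c+\delta$.

At most $2\Delta_0/\lambda_c$ eigenvalues exceed $\lambda_c$. Hence some $\zeta\in(\lambda_c+\delta/2,\lambda_c+\delta)$ lies at distance at least $2\kappa$ from the spectrum of $H_s$, for a constant $\kappa>0$.

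Fix a small constant $\epsilon<\kappa$. Let $\mathcal A_j\in\mathcal F_j$ be the event that (9) holds in rounds $s,\dots,j-1$ and that $\operatorname{Tr}(H_s-H_j)<\epsilon$. On $\mathcal A_j$, the spectrum of $H_j$ stays $\kappa$ away from $\zeta$. So the projector $\Pi_j$ onto its eigenvalues above $\zeta$ has constant, positive rank.

On $\mathcal A_{j+1}$ we have $\|\hat Y_j\|^2\le C\epsilon$. For large $d$, (7) and (10) then give

$$\|\hat Y_j\Pi_j\|\ge(1-C\epsilon)\sqrt{g(\zeta)}\,\|Z_j\Pi_j\|.$$

The Davis–Kahan $\sin\Theta$ theorem [18], in residual form with spectral separation $2\kappa$, gives

$$\|\Pi_{j+1}-\Pi_j\|_2\le\frac{\|(H_{j+1}-H_j)\Pi_j\|}{2\kappa}\le\frac{\|\hat Y_j\|\,\|\hat Y_j\Pi_j\|}{2\kappa}.$$

Therefore $\|\hat Y_j\Pi_{j+1}\|\ge(1-C\epsilon)\|\hat Y_j\Pi_j\|$. Put $U_j=Y_j\Pi_j$ and $\xi_j=\Xi_j\Pi_j/\sqrt\omega$. Since $\omega c\,g(\lambda_c+\delta/2)>1$, for small $\epsilon$ there is a constant $r>1$ with

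$$\|U_{j+1}\|\ge r\|U_j+\xi_j\|\qquad\text{on }\mathcal A_{j+1}.\tag{11}$$

Given $\mathcal F_j$, on $\mathcal A_j$, the matrix $\xi_j$ is centered Gaussian. Its covariance $\mathcal C$ has norm at most $C/d$ and has at least $k$ eigenvalues above $1/(Cd)$. Choose $\alpha$ to be a constant multiple of $d$ with $1+2\alpha r^2\|\mathcal C\|_2\le r^2$. The Gaussian integral gives

$$\mathbb E\big[e^{-\alpha r^2\|U_j+\xi_j\|^2}\mid\mathcal F_j\big]=\frac{\exp\big(-\alpha r^2\langle U_j,(I+2\alpha r^2\mathcal C)^{-1}U_j\rangle\big)}{\det(I+2\alpha r^2\mathcal C)^{1/2}}\le e^{-k/C}e^{-\alpha\|U_j\|^2}.$$

With (11), this yields $\mathbb E[\mathbf 1_{\mathcal A_j}e^{-\alpha\|U_j\|^2}]\le e^{-(j-s)k/C}$. Because $\alpha\epsilon_d^2=O(k\log d)$, for every constant $K$ there is $j=s+O(\log d)$ with

$$\Pr\big[\mathcal A_j,\ \|U_j\|\le K\epsilon_d\big]=o(1).$$

Take $K$ large. Once $\|U_j\|>K\epsilon_d$, (9) and (11) force growth by a factor $\sqrt r$ per round for as long as the events $\mathcal A_j$ hold. Since $U_j$ is bounded, this lasts at most $O(\log d)$ rounds. Thus $\Pr[\mathcal A_{s+\ell}]=o(1)$ for some $\ell=O(\log d)$, uniformly in the conditioned state.

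By (9), a window of $\ell$ rounds that starts with $\lambda_1\ge\lambda_c+\delta$ therefore lowers the trace by $\epsilon$, except with probability $o(1)$. At most $2\Delta_0/\epsilon$ disjoint windows can do so. Hence $\lambda_1<\lambda_c+\delta$ before round $s_0/2$, with probability $1-o(1)$. This completes (a).

**Step 3: the projected gradient stays small.** Fix $\delta\in(0,1)$. By Step 2, or trivially if $\omega=0$, with probability $1-o(1)$ we have $\omega c\,g(\lambda_1(s))\le1+\delta$ for $s\ge s_0/2$. For these $s$, up to $d^2$,

$$\|Y_{s+1}\|\le(1+\delta)\|Y_s\|+C\epsilon_d .$$

By (8), among any $\lceil1/\delta\rceil$ consecutive rounds there is one with $\|Y\|^2\le C\delta$, where $C$ does not depend on $\delta$. Iterating from that round gives $\|Y_s\|\le C\sqrt\delta+o(1)$ for $s_0\le s\le d^2$. Since $\delta$ is arbitrary,

$$\max_{s_0\le s\le d^2}\|Y_s\|=o(1).\tag{12}$$

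**Step 4: closed equations for the power sums.** Fix an integer $m\ge2$. Put

$$\phi=\mathcal E^m,\qquad h(x)=\frac{m\,\phi(x)}{(1-\omega c)\,x}.$$

Both functions are smooth on $[0,\infty)$, and the definition of $\mathcal E$ gives $\phi'=h\cdot(1/g-\omega c)$. Let $u_s=\operatorname{Tr}\phi(H_s)$ and $J_s=\operatorname{Tr}(Y_s\,h(H_s)Y_s^\top)$.

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. The following remainders are therefore dimension-free. By (7),

$$u_{s+1}-u_s=-(1-c)\Big[\operatorname{Tr}\big(\hat Y_s\,(h/g)(H_s)\,\hat Y_s^\top\big)-\omega J_{s+1}\Big]+O(\|\hat Y_s\|^4).$$

The trace in brackets equals $\operatorname{Tr}(S_s^{-1}Z_sh(H_s)Z_s^\top)$. By (10), dropping $S_s^{-1}$ costs $O\big((\epsilon_d+\|\hat Y_s\|^2)\|\hat Y_s\|^2\big)$. Moreover,

$$\operatorname{Tr}\big(Z_sh(H_s)Z_s^\top\big)=\omega J_s+\frac{(1-\omega)k}d\cdot\frac{m\,u_s}{1-\omega c}+D_s,$$

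where $D_s$ is a martingale difference with conditional variance at most $C(\|Y_s\|^2/d+k/d^2)$. Combining these,

$$u_{s+1}-u_s=-\frac{mak}d\,u_s+(1-c)\big[\omega(J_{s+1}-J_s)-D_s\big]+O\big((\epsilon_d+\|\hat Y_s\|^2)\|\hat Y_s\|^2\big).$$

Fix $\tau$, and sum from $s_0$ up to any round before $\tau d/k$. Three contributions are uniformly $o(1)$:

- The $J$ terms telescope, and they are small by (12).
- The remainders are small by (8) and (12).
- The martingale has total variance $O(1/d)$ by (8), so Doob's inequality applies.

Since $ks_0/d\to0$, the discrete Gronwall inequality gives, uniformly for $s_0\le s\le\tau d/k$,

$$\sum_i\mathcal E(\lambda_i(s))^m=\sum_i\big(e^{-aks/d}\,\mathcal E(\lambda_i(s_0))\big)^m+o(1).\tag{13}$$

**Conclusion.** We have $0\le\mathcal E(x)\le x$, so both sequences in (13) have bounded sum. Nonincreasing nonnegative sequences with sum at most $C$ form a compact set in the supremum norm. On this set, the power sums with $m\ge2$ are continuous and separate points. Hence, for any desired accuracy, finitely many instances of (13) force the sorted sequences to agree to that accuracy.

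Sorting moves each entry by $o(1)$, because $\mathcal E$ increases below $\lambda_c$ and $\lambda_1\le\lambda_c+o(1)$. This proves (b) for $s\le\tau d/k$. For later $s$, monotonicity of the eigenvalues bounds both sides of (b) by $Ce^{-a\tau}+o(1)$. Let $\tau\to\infty$. $\square$

## B Limitations

**The idealized optimizer.** Apart from Proposition 5, the results concern exact gradients, plain Oja steps, and gradient descent on one weight matrix. Minibatch noise or Adam's oscillations may supply some of the excitation that $1-\rho$ supplies here. We ran no experiments and do not claim that this mechanism accounts for the language-model ablations in [3].

**The extent of sharpness.** For general losses, the thresholds in Theorems 2 and 3 involve $L$ and $\mu$ respectively, and Theorem 2 needs small noise. The exact threshold for each fixed $\omega<1$ is proved only for isotropic least squares with bounded initial loss. Theorem 6 does not identify where below the threshold a supercritical eigenvalue lands at the end of the first phase.
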